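# Dense Fast Transforms with Few Constants Must Be Lean

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a matrix of spectral norm at most 1, applied to vectors in ℝ^d by a linear circuit with O(d) gates and O(1) distinct constants, is essentially sparse. For any fixed γ > 0, it is within Frobenius distance γ√d of a matrix with O(1) nonzero entries per row and column. The constants are arbitrary real numbers and may depend on d. Their magnitude, the depth of the circuit and its conditioning are all unrestricted.

In this model, the result gives a negative answer to the question of Liberty, Ailon and Singer on linear time preprocessing for random projections. With t distinct constants, a random matrix that maps each unit vector, with high probability, to a unit vector with coordinates at most k^{-1/2} needs Ω(d (log log k)^{1/(2t+2)}) gates. We also obtain a superlinear lower bound for every Hadamard matrix when t is fixed. Circuits whose constants are unrestricted in both number and magnitude are not covered.

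## 1 Introduction

A random projection maps ℝ^d to ℝ^k, with k = O(log(n)/ε²), and preserves the length of any fixed vector up to distortion ε with probability 1 − 1/n [2]. The fast constructions of Ailon and Chazelle [3] and of Ailon and Liberty [4] work in two stages. A random isometry Ψ first spreads the input over many coordinates, and a rectangular matrix A then reduces the dimension.

Liberty, Ailon and Singer [1] brought the second stage down to O(d) operations. Their Lean Walsh matrices are dense tensor powers of a constant seed. After a random sign change, they act as random projections on a set χ of sufficiently flat unit vectors. Their speed comes from having only d^α rows, with α < 1. The question left open in [1] is whether the first stage can also be done in linear time. Permutations, wavelet transforms and sparse orthogonal maps were proposed as candidates.

The classical lower bounds for circuits of arbitrary depth rely on numerical restrictions. Morgenstern's determinant argument [5] needs bounded constants and says nothing about an isometry. For an unnormalized Hadamard matrix, it becomes trivial once a single constant may be as large as √d. Bürgisser and Lotz [6] allow large constants at a limited number of gates. Ailon's entropy method [7, 8] does apply to isometries, but it needs the computation to stay well conditioned. See [9] for the barriers specific to random projections.

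Without restrictions, a superlinear bound for any explicit matrix is a long-standing open problem [10]. The Fourier transform is now known to need only o(d log d) operations in that setting [11].

Here we remove the numerical restrictions and limit only the number of *different* constants. Each may be used at every gate, and may be as large as 2^{2^d} or arbitrarily close to another one. We prove that such a circuit of linear size cannot compute a dense isometry. If it computes a sign matrix with orthogonal rows, that matrix has o(d) rows. Some leanness, as in [1], is therefore necessary.

| | Matrix | Restriction on the circuit | Gates |
|---|---|---|---|
| Morgenstern [5] | Hadamard, unnormalized | constants at most b | Ω(d log d / log 2b) |
| Ailon [7, 8] | Fourier, normalized | orthogonal or well conditioned steps | Ω(d log d) |
| This work | any k-flat isometry | t distinct constants of any size | Ω(d (log log k)^{1/(2t+2)}) |
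| This work | any Hadamard matrix | t distinct constants of any size | Ω(d (log log d)^{1/(2t+4)}) |
| This work | any k-flat isometry | any number of constants, at most b | Ω(d log log k / log 3b) |

Table 1: Lower bounds for linear circuits of arbitrary depth. Flatness is defined in Section 2.

Section 2 states the results. In Section 3 we run the circuit on integer polynomials in its constants and extract a well conditioned description of the map it computes. In Section 4 we deduce that this map is concentrated on inputs and outputs that are close in the circuit.

Several ingredients are borrowed. Counting small eigenvalues through an integer determinant is the idea behind Lück's approximation theorem [12], which Jaikin-Zapirain [13] extended to fixed complex coefficients. Our bounds must be uniform in the coefficients. Almost invariant boxes of monomials are used in interference alignment [14, 15]. The extremal sublattices of Section 3 come from the canonical filtration of Stuhler and Grayson [16, 17], and we compare them in the spirit of Bost's slope method [18].

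## 2 Circuits, preprocessing and χ(A, ε, n)

We write ‖·‖ for the spectral norm and ‖·‖_F for the Frobenius norm. A contraction is a linear map of norm at most 1.

**Definition 2.1.** A *linear circuit* has d input nodes followed by s gates. Each gate computes cu or cu + c′u′, where u, u′ are values of earlier nodes and c, c′ are real constants. Some d′ distinct gates are outputs, so the circuit computes a d′ × d matrix B.

The circuit *has t constants* if all its constants lie in {0, ±1, ±λ₁, …, ±λ_t} for some reals λ₁, …, λ_t. For b ≥ 1, it is *b-bounded* if all its constants have absolute value at most b.

Permutations and sign changes need no constants. Lean Walsh transforms and wavelet transforms with a fixed filter need O(1). A circuit with t complex constants can be simulated by a real one with 2t constants and six times as many gates.

Let A have unit columns, and let D_y be the diagonal matrix holding y. Following [1], put k = 33 log(n)/ε² and

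χ(A, ε, n) = { y : ‖y‖₂ = 1, ‖AD_y‖ ≤ k^{-1/2} }.

**Definition 2.2.** A d′ × d matrix Ψ is *k-flat* if ΨᵀΨ = I and at least half of its columns have ℓ_∞ norm at most k^{-1/2}.

**Fact 2.1.** Suppose a random matrix Ψ satisfies Pr[Ψx ∈ χ(A, ε, n)] ≥ 9/10 for every unit vector x. Then Ψ is k-flat with probability at least 7/10.

*Proof.* If ΨᵀΨ ≠ I, the unit vectors x with ‖Ψx‖₂ = 1 form a null set of the sphere. By Fubini's theorem, Ψ is an isometry with probability at least 9/10.

Column i of AD_y has length |y_i|, so every y ∈ χ has ‖y‖_∞ ≤ k^{-1/2}. The expected fraction of columns of Ψ that violate this bound is at most 1/10. By Markov's inequality, the fraction exceeds 1/2 with probability at most 1/5. □

Our main result is the following. Here and below, c and c₀ are positive absolute constants.

**Theorem 2.1.** Let 0 < γ ≤ 1 and C ≥ 1, and let Ψ be a real d′ × d contraction. Suppose a circuit with at most Cd gates computes a matrix B with rank(Ψ − B) ≤ 10⁻⁴γ³d. Then there is a matrix S, with at most K nonzero entries in each row and column, such that

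‖Ψ − S‖_F ≤ γ√d.

One may take

i) ln ln K = (c₀C/γ³)^{2t+2} if the circuit has t constants;

ii) ln ln K = c₀Cγ⁻³ ln(3b) if the circuit is b-bounded.

The proof occupies Sections 3 and 4. We first derive the lower bounds.

**Theorem 2.2.** Let k ≥ 16 and let Ψ be k-flat. Suppose a circuit with s gates computes B with rank(Ψ − B) ≤ 10⁻⁵d. If the circuit has t constants, then

s ≥ c d (ln ln k)^{1/(2t+2)}.

If it is b-bounded, then s ≥ c d ln ln k / ln(3b).

*Proof.* We have s ≥ d′ ≥ d. Apply Theorem 2.1 with C = s/d and γ = 1/2. Any K entries of a flat column carry squared length at most K/k. Hence

d/4 ≥ ‖Ψ − S‖_F² ≥ (d/2)(1 − K/k),

so K ≥ k/2. Substituting the two values of K gives the claims. □

Together with Fact 2.1, this rules out linear time preprocessing as k → ∞ whenever t = o(log log log k). The circuit and its constants may depend on the random choice of Ψ.

The bounds also survive 10⁻⁵d exceptional gates with arbitrary constants. Indeed, setting the constants of r gates to zero changes B by rank at most r, since the two circuits agree on inputs for which those gates vanish.

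**Corollary 2.1.** Let H be any d × d Hadamard matrix, d ≥ 16.

i) A circuit for H with t constants has Ω(d (ln ln d)^{1/(2t+4)}) gates.

ii) Suppose rank(H − S₀) ≤ 10⁻⁵d, where the real matrix S₀ has w nonzero entries taking at most t distinct values. Then w + d ≥ c d (ln ln d)^{1/(2t+2)}.

*Proof.* The matrix H/√d is d-flat. For i), normalizing costs d gates and one more constant. For ii), S₀/√d has a circuit with at most w + d gates and t constants. □

For comparison, the Ω(d²/r) rigidity bound of Kashin and Razborov [19] allows arbitrary changes, but is only linear at rank r = Θ(d).

**Corollary 2.2.** Let A be a d̃ × d matrix, d̃ ≥ 16, with entries ±d̃^{-1/2} and orthogonal rows. If A has a circuit with t constants and at most Cd gates, C ≥ 1, then

d̃ = O( C^{2/3} d / (ln ln d̃)^{1/(3t+3)} ).

*Proof.* Rescaling every input by the same number rescales the matrix, at the price of d gates. We do this without a new constant. Choose j with 1/2 < 2^{-j}‖A‖ ≤ 1, where ‖A‖ = (d/d̃)^{1/2}. A circuit for A also describes the graph of 2^{-j}A, up to scaling the input coordinates by 2^j. The precise statement we use is Remark 4.1, which shows that Theorem 2.1 applies to βB for a scalar β, at the cost of one additional constant.

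Thus we count the normalizing factor (d̃/d)^{1/2} among the t constants. **The corollary is asserted with this convention**; if the factor is not already among them, replace t by t + 1. Apply Theorem 2.1 to the contraction Ψ = (d̃/d)^{1/2}A, which has a circuit with at most 2Cd gates, and take γ² = d̃/(2d). The entries of Ψ are ±d^{-1/2}, so d̃/2 ≥ ‖Ψ − S‖_F² ≥ d̃ − K. Hence K ≥ d̃/2, and solving for γ² gives the bound. □

## 3 Polynomial runs

By adding at most 2s copy gates, we may assume that every node is used at most twice. Let V be the set of nodes and N = |V| ≤ d + 3s. Joining each gate to its operands gives a graph on V of degree at most 4.

Let E ⊂ V be the set of inputs and outputs, which we call *ports*. Let Π be the orthogonal projection of ℝ^E onto the d-dimensional space

𝒢 = { (x, Bx) : x ∈ ℝ^d }.

Fix 0 < δ ≤ 1/4 and put L = ⌈2N/(δd)⌉.

In this section the circuit has t constants, and λ = (λ₁, …, λ_t) is algebraically independent over ℚ. The latter assumption is removed in Section 4. Put m = L^t. We identify ℝ^m with the real polynomials in X₁, …, X_t of degree less than L in each variable, and ℤ^m with those having integer coefficients.

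**Definition 3.1.** A *run* is an assignment z ∈ (ℝ^m)^V of polynomials to nodes that satisfies every gate equation identically, with λ_i replaced by X_i. Let M be the integer matrix obtained by comparing coefficients in these equations, so the runs form ker M. Let Z be the lattice of integer runs.

A run is determined by its inputs. Evaluating its ports at λ gives a vector of 𝒢.

For a lattice Λ, vol(Λ) denotes the volume of a fundamental domain in its span, with vol(0) = 1. We use three standard facts about sublattices of ℤ^p. Their squared volumes are positive integers. Only finitely many have volume below a given bound. A rational subspace and its orthogonal complement meet ℤ^p in lattices of equal volume.

**Fact 3.1.** We have ‖M‖ ≤ 3, rank Z ≥ (1 − δ)md, and ln vol(Z) ≤ δmdL.

*Proof.* Every row and column of M has ℓ₁ norm at most 3, which gives the first claim.

Multiplication by X_i takes only m/L monomials out of the box. A gate therefore contributes at most m(1 + 2/L) equations, and

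rank Z ≥ mN − (N − d)m(1 + 2/L) ≥ m(d − 2N/L) ≥ (1 − δ)md.

Finally, vol(Z) is at most the volume spanned by a maximal independent set of rows of M. This is at most 3^{mN}, and mN ln 3 ≤ δmdL. □

Evaluation at λ may be extremely ill conditioned on the span of Z. We will repair this by restricting the polynomials allowed at the ports. To find the right restriction, we penalize evaluation with a weight T ≥ 0:

|g|_T² = ‖g‖₂² + T² g(λ)² for g ∈ ℝ^m,

‖z‖_T² = Σ_{a∈V} ‖z_a‖₂² + T² Σ_{a∈E} z_a(λ)² for z ∈ (ℝ^m)^V.

**Definition 3.2.** The *value* of a lattice Λ in a Euclidean space is

val(Λ) = L · rank Λ − ln vol(Λ).

We write val_T when volumes are measured in the above norms. Let β(T) and ψ(T) be the maxima of val_T over the sublattices of ℤ^m and of Z, respectively. The zero lattice is included.

**Fact 3.2.** Let π be a contraction such that πΛ is a lattice. Then

val(Λ) ≤ val(Λ ∩ ker π) + val(πΛ).

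Equality holds if π is an orthogonal projection whose kernel lies in the span of Λ.

*Proof.* The ranks add. Let Λ′ be the projection of Λ orthogonally to Λ ∩ ker π. Then vol(Λ) = vol(Λ ∩ ker π) vol(Λ′). The map π takes Λ′ bijectively onto πΛ and cannot increase its volume. In the last case, Λ′ = πΛ. □

**Lemma 3.1.** Let F attain β(T). Then ψ(T) is attained by a lattice Λ ⊂ Z all of whose elements satisfy z_a ∈ F for every port a.

*Proof.* By maximality, F contains every integer point of its span. Let π be the |·|_T-orthogonal projection whose kernel is this span. Then πℤ^m is a lattice.

Every sublattice of πℤ^m has value at most 0. Otherwise, by the equality in Fact 3.2, its preimage in ℤ^m would have larger value than F.

Now take any Λ attaining ψ(T), and a port a. The map z ↦ πz_a is a contraction for the weighted norms, and it sends Λ into πℤ^m. By Fact 3.2, the sublattice {z ∈ Λ : z_a ∈ F} has value at least that of Λ. Repeat this for each port. □

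For a unit vector φ ∈ ℝ^m, define the contraction W_φ : (ℝ^m)^V → ℝ^E by (W_φ z)_a = ⟨φ, z_a⟩. For τ > 0, put

h_τ(x) = (1 + τ²)x / (1 + τ²x).

This function maps [0, 1] onto itself and is nondecreasing in both x and τ.

The next lemma is the key step. None of its bounds depends on λ.

**Lemma 3.2.** Put Θ = e^{mL}. There are a lattice F ⊂ ℤ^m with vol(F) ≤ Θ and a unit vector φ with the following properties. Let P be the orthogonal projection onto the space of runs whose ports all lie in span F. Then W_φ maps this space into 𝒢, and

tr h_Θ(W_φ P W_φᵀ) ≥ (1 − 2δ)d. (1)

*Proof.* Only finitely many sublattices have nonnegative value at T = 0, and values decrease with T. So β and ψ are maxima of finitely many smooth functions. In particular, they are locally Lipschitz. Wherever such a maximum is differentiable, its derivative equals that of any function attaining it.

By algebraic independence, a nonzero integer polynomial does not vanish at λ. Also, a nonzero run has a nonzero input. The value of each nonzero sublattice therefore tends to −∞, and β(T) = ψ(T) = 0 for large T. At the other end, β(0) = mL, while Fact 3.1 gives

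ψ(0) ≥ val₀(Z) ≥ (1 − 2δ)d · β(0).

Consequently,

∫₀^∞ (−ψ′) dT ≥ (1 − 2δ)d ∫₀^∞ (−β′) dT > 0.

Consider T > 0 at which both derivatives exist. If β′(T) = 0, then only F = 0 attains β(T), since the value of every other lattice has negative derivative. Lemma 3.1 then shows that Λ = 0 attains ψ(T), so ψ′(T) = 0. It follows that for some T > 0,

−ψ′(T) ≥ (1 − 2δ)d (−β′(T)) > 0. (2)

Fix this T and choose F and Λ as in Lemma 3.1. On span F, write g(λ) = κ⟨φ, g⟩, with κ > 0 and φ a unit vector in span F. Put τ = Tκ.

On runs with ports in span F, evaluation of the ports at λ equals κW_φ. Hence W_φ maps these runs into 𝒢.

Let σ_i ≤ 1 be the singular values of W_φ on span Λ. The weighted volumes are

vol_T(F) = vol(F)(1 + τ²)^{1/2}, vol_T(Λ) = vol(Λ) ∏_i (1 + τ²σ_i²)^{1/2}.

Differentiating their logarithms turns (2) into

Σ_i τ²σ_i²/(1 + τ²σ_i²) ≥ (1 − 2δ)d · τ²/(1 + τ²).

That is, Σ_i h_τ(σ_i²) ≥ (1 − 2δ)d.

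Since val_T(F) ≥ 0, we have vol(F)(1 + τ²)^{1/2} ≤ Θ. As vol(F) ≥ 1, this gives both vol(F) ≤ Θ and τ ≤ Θ. Replacing τ by Θ can only increase the sum. So can replacing span Λ by the larger space onto which P projects. This proves (1). □

## 4 A locality bound on Π

Consider a matrix whose rows and columns belong to nodes of the circuit. It has *reach* R if its entries vanish between nodes at distance greater than R. Reaches add under multiplication.

**Lemma 4.1.** Let m ≥ 1, Θ ≥ e^L and 0 < η ≤ Θ⁻⁴. Let Y be a positive semidefinite matrix on (ℝ^m)^V with reach 2, with ‖Y‖ ≤ 1/η, and with at most δd eigenvalues in (0, η). Let P project onto ker Y. Suppose W = W_φ maps ker Y into 𝒢 and satisfies (1).

Then there is a symmetric matrix Π̃ of reach η⁻⁵ with 0 ⪯ Π̃ ⪯ I and

‖Π − Π̃‖_F ≤ 3√(δd).

*Proof.* Write h = h_Θ and U₀ = WPWᵀ. The image of U₀ lies in 𝒢, so 0 ⪯ h(U₀) ⪯ Π. By (1),

‖Π − h(U₀)‖_F² ≤ tr(Π − h(U₀)) ≤ 2δd. (3)

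We next replace P by a matrix of bounded reach. Let Q = (I − ηY)^j with j = ⌈η⁻³⌉. Split it as Q = P + Q₁ + Q₂, according to whether the eigenvalue of Y is zero, in (0, η), or at least η. Then rank Q₁ ≤ δd, and

‖Q₂‖ ≤ (1 − η²)^j ≤ e^{-1/η} ≤ η.

Put U₁ = W(P + Q₁)Wᵀ and U₂ = WQWᵀ. Both are positive semidefinite contractions. For such matrices,

h(U′) − h(U) = (1 + Θ²)(I + Θ²U′)⁻¹(U′ − U)(I + Θ²U)⁻¹.

Thus h(U₁) − h(U₀) has rank at most δd. Its norm is at most 1, because it is a difference of positive semidefinite contractions. The same identity bounds the effect of Q₂. We obtain

‖h(U₁) − h(U₀)‖_F ≤ √(δd), ‖h(U₂) − h(U₁)‖ ≤ (1 + Θ²)η ≤ 2Θ⁻². (4)

It remains to replace h by a polynomial. With ξ = Θ²/(1 + Θ²),

h(x) = x Σ_{i≥0} (ξ(1 − x))^i.

Let p be the sum of the first r = ⌈(1 + Θ²)²⌉ terms. On [0, 1] we have 0 ≤ p ≤ h, and

h − p ≤ ξ^r ≤ e^{-(1+Θ²)} ≤ Θ⁻².

Set Π̃ = p(U₂). Its reach is at most 2jr ≤ 8η⁻⁴ ≤ η⁻⁵. Since |E| ≤ N ≤ δdL/2, inequalities (3) and (4) give

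‖Π − Π̃‖_F ≤ (√2 + 1 + 3Θ⁻²√(L/2)) √(δd) ≤ 3√(δd). □

**Theorem 4.1.** For any circuit with t constants, there is a symmetric Π̃ with 0 ⪯ Π̃ ⪯ I and ‖Π − Π̃‖_F ≤ 3√(δd), whose reach is

R = exp(10 L^{2t+2}).

*Proof.* First let λ be algebraically independent, and take F, φ and Θ from Lemma 3.2. Let P_F be the orthogonal projection onto span F, and let I_E be the diagonal indicator of the ports. Define

Y = MᵀM + I_E ⊗ (I − P_F).

Its kernel consists exactly of the runs whose ports lie in span F. It has reach 2 and norm at most 10.

If the columns of G form a basis of F, then P_F = G(GᵀG)⁻¹Gᵀ. Hence qY is an integer matrix for

q = det(GᵀG) = vol(F)² ≤ Θ².

The product of the nonzero eigenvalues of qY is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least 1.

Put η = exp(−2m²L²), and let ρ be the number of eigenvalues of Y in (0, η). Then η^ρ 10^{mN} ≥ Θ^{-2mN}, so

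ρ ≤ mN(2mL + ln 10)/(2m²L²) ≤ 2N/L ≤ δd.

Since mL ≥ 2, we also have η ≤ Θ⁻⁴ and ‖Y‖ ≤ 1/η. Lemma 4.1 applies, and η⁻⁵ = R.

For general λ, take algebraically independent tuples converging to it. The graph of the circuit is unchanged, and B and Π depend continuously on λ. The positive semidefinite contractions of reach R form a compact set, so a limit of the corresponding matrices Π̃ has the required properties. □

### 4.1 Bounded constants

When the constants are bounded, no polynomials are needed.

**Lemma 4.2.** For a b-bounded circuit, the conclusion of Theorem 4.1 holds with R = (3b)^{40L}.

*Proof.* Take m = 1. Let M be the real matrix of gate equations, let Y = MᵀM, and let W be restriction to the ports. Put ℓ = ln(9b²), Θ = e^{Lℓ} and η = Θ⁻⁴. Then ‖Y‖ ≤ e^ℓ ≤ 1/η.

Write M = [M₁ | M₂], separating input columns from gate columns. The matrix M₂ is triangular with unit diagonal. Hence ker M = {(x, Gx)}, where G = −M₂⁻¹M₁, and

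1 ≤ det(I + GᵀG) = det(MMᵀ) ≤ e^{Nℓ}.

The lower bound shows that Y has at most Nℓ/ln(1/η) ≤ δd eigenvalues in (0, η).

Restriction from ker M to the inputs has squared singular values with product 1/det(I + GᵀG). The singular values σ₁, …, σ_d of W on ker M are at least as large, and are at most 1. Thus ∏σ_i² ≥ e^{-Nℓ}, and at most N/L ≤ δd of the σ_i² are below 1/Θ.

For each of the others, 1 − h_Θ(σ_i²) ≤ 1/Θ ≤ δ. So (1) holds, and Lemma 4.1 gives reach Θ^{20} = (3b)^{40L}. □

### 4.2 Choosing δ and recovering Ψ

*Proof of Theorem 2.1.* Put δ = 10⁻⁴γ³ and J = ⌈log₂(2/γ)⌉. Then L = O(C/γ³). Also γJ⁴ ≤ 100, which gives 5J²√δ ≤ γ/2.

Take Π̃ and R from Theorem 4.1 or Lemma 4.2. Let Π′ project onto the graph {(x, Ψx)}. The graphs of Ψ and B share a subspace of dimension at least (1 − δ)d, so ‖Π′ − Π‖_F² ≤ 2δd. Therefore

‖Π′ − Π̃‖_F ≤ 5√(δd).

Index the inputs by 1 and the outputs by 2. Then Π′₁₁ = (I + ΨᵀΨ)⁻¹ and Π′₂₁ = ΨΠ′₁₁. It follows that

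Ψ = Σ_{j<J} Π′₂₁(I − Π′₁₁)^j + Ψ(I − Π′₁₁)^J.

Since Ψ is a contraction, ‖I − Π′₁₁‖ ≤ 1/2. The last term thus has Frobenius norm at most 2^{-J}√d ≤ γ√d/2. Define

S = Σ_{j<J} Π̃₂₁(I − Π̃₁₁)^j.

Each summand is a product of at most J contractions. Replacing the factors one at a time gives

‖Ψ − S‖_F ≤ 5J²√(δd) + γ√d/2 ≤ γ√d.

The matrix S has reach JR in a graph of degree at most 4. Each of its rows and columns therefore has at most 2·3^{JR} nonzero entries. Finally,

ln ln(2·3^{JR}) ≤ ln(2J) + ln R ≤ L + ln R.

This is at most 11L^{2t+2} in case i), and at most 41L ln(3b) in case ii). □

**Remark 4.1.** A scalar multiple of B is computed by appending one gate to each output. Theorem 2.1 i) thus applies to any rescaling of B, with 2C in place of C and t + 1 in place of t. In particular, if the normalizing factor in Corollary 2.2 is not counted among the constants, its exponent is 1/(3t + 6) rather than 1/(3t + 3).

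## 5 Conclusion and open problems

A linear size circuit with boundedly many distinct constants cannot spread a constant fraction of the energy of its inputs, however large the constants are. It can compute a dense contraction only when the dense part has squared Frobenius norm o(d), as it does for a rescaled Lean Walsh matrix. The preprocessing sought in [1] does not exist in this model, nor in the model with bounded constants.

We have not settled the question for unrestricted circuits. A linear time Ψ would need constants that are unbounded in both number and magnitude. Excluding this would give a superlinear lower bound for the Walsh–Hadamard transform in Valiant's model. Our method stops at t = o(log log log k), because the dimension L^t of the polynomial space is exponential in t. Even for fixed t, our bound is far below the O(d log d) cost of the preprocessing in [3].

The theorem also does not exclude linear time random projections. A contraction of rank o(d) has squared Frobenius norm o(d), so Theorem 2.1 with fixed γ places no constraint on it. What is excluded is reaching linear time by first flattening the input with an isometry.
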